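\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\RMMS}{\operatorname{RMMS}}
\newcommand{\bp}{\operatorname{bp}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\bins}{\operatorname{bins}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ptime}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\num}[1]{\langle #1\rangle}

\title{Residual Maximin Share for Additive Valuations: Exact Complexity, Hard Threshold Cuts, and an Approximation Scheme}
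\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual maximin share ($\RMMS$) is the fairness benchmark behind lone-divider algorithms. Unlike the maximin share ($\MMS$), it can always be given to all agents at once. For additive valuations it was known to be weakly $\NP$-hard, which left room for pseudo-polynomial algorithms. We determine its complexity for additive valuations, for every number of agents and for both unary and binary values.

When the number of agents $n$ is part of the input, deciding whether $\RMMS\ge T$ is $\Pi_2^p$-complete even for unary values, and finding an $\RMMS$ allocation is strongly $\NP$-hard even for identical agents. For every fixed $n\ge3$, the decision problem is $\coNP$-complete for unary values and $\Pi_2^p$-complete for binary values. Hence, unless $\Ptime=\NP$, the $\RMMS$ value has no pseudo-polynomial algorithm and no fully polynomial approximation scheme for three agents, although the $\MMS$ value has both. We also show that the packing-covering cut that characterizes $\RMMS$ is $\NP$-hard to approximate: for every fixed $\delta\in(0,1)$, it is hard to distinguish a cut value of at least $n$ from one of at most $n-n^{1-\delta}$.

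On the positive side, we approximate the $\RMMS$ value within a factor $1-\eps$, for any number of agents, in time $2^{\poly(1/\eps)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, exponential dependence on a power of $1/\eps$ is necessary already for three agents.
\end{abstract}

\section{Introduction}

A share tells an agent how much value she may demand when indivisible goods are divided. The best-known example is the \emph{maximin share} ($\MMS$) of Budish~\cite{Budish2011}, the largest $T$ such that the goods can be split into $n$ bundles worth at least $T$ each. An allocation that gives every agent her $\MMS$ need not exist, even for additive valuations~\cite{KurokawaEtAl2018}.

The \emph{residual maximin share} ($\RMMS$) of Feige~\cite{Feige2025} and Akrami, Feige, Mahara, Mehlhorn, and Rathi~\cite{AkramiEtAl2026} avoids this problem. It requires that $n-k$ bundles worth at least $T$ can still be formed after any $k<n$ bundles worth less than $T$ have been taken away. An $\RMMS$ allocation always exists, and it can be combined with envy-based guarantees. To use this share, one would like to compute its value, to find an allocation that meets it, and to check a proposed allocation. We study these three tasks for additive valuations.

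\paragraph{The computational question.}
Computing $\RMMS$ is weakly $\NP$-hard~\cite{Feige2025}. This says nothing about the common case in which values are small integers. Akrami, Ashuri, and Mehlhorn~\cite{AkramiAshuriMehlhorn2026} find an $\RMMS$ allocation in pseudo-polynomial time for every fixed $n$. Their algorithm does not evaluate the share, and its exponent grows with $n$.

Qin~\cite{Qin2026} characterized $\RMMS$ by a cut condition: $\RMMS\ge T$ holds exactly when
\[
\gamma_T(M):=\min_{U\subseteq M}\bigl(\bp_T(U)+\cov_T(M\setminus U)\bigr)\ge n.
\]
Here $\bp_T$ is a bin-packing number and $\cov_T$ is a bin-covering number. Qin asked whether this characterization leads to pseudo-polynomial algorithms or to parameterized approximation algorithms. We show that the former do not exist unless $\Ptime=\NP$, and we construct the latter.

\paragraph{Exact complexity.}
Table~\ref{tab:main} gives the classification, which is proved as Theorem~\ref{thm:classification}. For a variable number of agents, $\RMMS$ lies one level above $\MMS$ in the polynomial hierarchy, even for unary values. For three agents and unary values, $\MMS$ is computable by dynamic programming, while deciding $\RMMS\ge T$ is $\coNP$-complete.

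\begin{table}[h]
\centering
\small
\begin{tabular}{@{}lcccc@{}}
\toprule
&\multicolumn{2}{c}{Is $\MMS\ge T$?}&\multicolumn{2}{c}{Is $\RMMS\ge T$?}\\
\cmidrule(lr){2-3}\cmidrule(l){4-5}
Agents&Unary&Binary&Unary&Binary\\
\midrule
$n=2$&in $\Ptime$&$\NP$-complete&in $\Ptime$&$\NP$-complete\\
Fixed $n\ge3$&in $\Ptime$&$\NP$-complete&$\coNP$-complete$^*$&$\Pi_2^p$-complete$^*$\\
$n$ in the input&$\NP$-complete&$\NP$-complete&$\Pi_2^p$-complete$^*$&$\Pi_2^p$-complete$^*$\\
\bottomrule
\end{tabular}
\caption{Complexity for integer additive valuations. Starred entries are new.}
\label{tab:main}
\end{table}

\paragraph{Finding and checking allocations.}
Hardness of a share's value does not by itself prevent us from finding an allocation that meets it. We prove separately that finding an $\RMMS$ allocation is strongly $\NP$-hard when $n$ is part of the input (Theorem~\ref{thm:search}). Thus the restriction to fixed $n$ in~\cite{AkramiAshuriMehlhorn2026} cannot be dropped unless $\Ptime=\NP$. For three agents with unary values, their algorithm finds an $\RMMS$ allocation in polynomial time, yet deciding whether a \emph{given} allocation is $\RMMS$ is $\NP$-complete (Corollary~\ref{cor:verify}).

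\paragraph{Hard threshold cuts.}
Each term of the cut is easy to approximate. Bin packing can be solved with polylogarithmic additive error~\cite{KarmarkarKarp1982}, and bin covering has an asymptotic fully polynomial approximation scheme~\cite{JansenSolisOba2003}. Minimizing their sum is much harder. For every fixed $\delta\in(0,1)$, it is $\NP$-hard to distinguish $\gamma_T\ge n$ from $\gamma_T\le n-n^{1-\delta}$ (Theorem~\ref{thm:gap}).

\paragraph{An efficient approximation scheme.}
For any number of agents and any $\eps\in(0,1/2]$, we compute a number $s$ with
\[
\boxed{(1-\eps)\RMMS\le s\le\RMMS\quad\text{in time}\quad 2^{O(\eps^{-4}\log^3(1/\eps))}\poly(|I|),}
\]
where $|I|$ is the binary input length (Theorem~\ref{thm:eptas}). Under the Exponential Time Hypothesis (ETH), the first factor cannot be reduced to $2^{(1/\eps)^{o(1)}}$, even for three agents.

\paragraph{Controlling the removed bundles.}
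The difficulty in proving hardness is that \emph{every} bundle worth less than $T$ may be removed, including bundles that cut across the gadgets of a reduction. We control these removals in two ways.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item With many agents, we add a large supply of identical filler goods, and encode a bin-packing instance in the amounts by which the other goods fall short of multiples of the filler value. A removed bundle can then do harm only if it encodes a bin that overflows by exactly one unit.
\item With three agents, we use two large goods and a set of decoys that complete them to value exactly $T$. A harmful bundle must contain every decoy. Its remaining capacity becomes a budget for destroying the solutions of a subset-sum instance.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Let $M$ be a finite set of goods and $v$ a nonnegative additive valuation. In computational problems the goods are listed individually and their values are integers. We write $\MMS_r(S;v)$ for the largest $T$ such that $S$ has a partition into $r$ bundles worth at least $T$ each, and put $\MMS(M,v,n)=\MMS_n(M;v)$. Given a threshold $T$, a bundle is \emph{low} if its value is less than $T$.

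\begin{definition}[Residual maximin share~\cite{Feige2025,AkramiEtAl2026}]
A threshold $T$ is \emph{residual self-feasible} if, for every $0\le k<n$ and all disjoint low bundles $B_1,\ldots,B_k$, the remainder $R=M\setminus\bigcup_iB_i$ satisfies $\MMS_{n-k}(R;v)\ge T$. The largest such threshold is $\RMMS(M,v,n)$. An \emph{$\RMMS$ allocation} gives every agent a bundle worth at least her $\RMMS$ under her own valuation.
\end{definition}

Let $\bp_T(U)$ be the least number of low bundles that partition $U$, with $\bp_T(U)=\infty$ if there is no such partition. Let $\cov_T(R)$ be the largest number of disjoint bundles in $R$ worth at least $T$ each. Define $\gamma_T(M)$ as in the introduction.

\begin{theorem}[{Min--max formula and cut condition~\cite[Theorems 3.1 and 7.1]{Qin2026}}]\label{thm:qin}
We have
\begin{equation}\label{eq:minmax}
\RMMS(M,v,n)=\min\ \max\bigl\{v(B_1),\ldots,v(B_k),\MMS_{n-k}(R;v)\bigr\},
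\end{equation}
where the minimum is over $0\le k<n$ and partitions $(B_1,\ldots,B_k,R)$ of $M$. For integer values and an integer $T\ge1$, the threshold $T$ is residual self-feasible if and only if $T\le\RMMS(M,v,n)$, and this holds if and only if $\gamma_T(M)\ge n$.
\end{theorem}

By~\eqref{eq:minmax}, $\RMMS$ is monotone in $v$, scales with $v$, and is an integer for integer values. We call the problem of deciding whether $\RMMS(M,v,n)\ge T$, for an integer $T\ge1$, the \emph{threshold problem}.

\begin{proposition}[Upper bounds]\label{prop:upper}
The threshold problem is in $\Pi_2^p$. For fixed $n$ and unary values it is in $\coNP$. For $n=2$ it is equivalent to deciding $\MMS\ge T$.
\end{proposition}

\begin{proof}
If $n>|M|$, the answer is no. Otherwise the definition says that for every removal there is a suitable partition, and both objects have polynomial size. For fixed $n$ and unary values, dynamic programming over bundle values decides in polynomial time whether the partition exists. If $n=2$ and $\MMS\ge T$, then $v(M)\ge2T$, so removing one low bundle leaves value more than $T$.
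\end{proof}

\paragraph{Matching systems.}
A \emph{matching system} has elements $x_i,y_i,z_i$ for $i\in[N]$, and two families $E_\forall$ and $E_\exists$ of triples of the form $(x_i,y_{i'},z_{i''})$. A triple that occurs in both families counts as two triples. Every element is required to lie in some triple. The system is \emph{extendable} if every matching $F\subseteq E_\forall$ can be completed to a perfect matching using triples of $E_\exists$.

McLoughlin~\cite{McLoughlin1984} proved that the following problem is $\Pi_2^p$-complete (see also~\cite{SchaeferUmans2002}): given disjoint sets $E_\forall,E_\exists$ of such triples, decide whether for every $F\subseteq E_\forall$ there is $F'\subseteq E_\exists$ such that $F\cup F'$ is a perfect matching. The answer is no if $E_\forall$ is not a matching or if some element lies in no triple. Otherwise the question is the same as extendability. So deciding extendability is $\Pi_2^p$-hard.

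\paragraph{Digit vectors.}
For a base $b$ and $u\in\Z_{\ge0}^d$, write $\num u=\sum_{i=1}^du_ib^{d-i}$. This map is linear. On vectors with all entries below $b$ it is injective, and it turns the lexicographic order into the usual order.

\section{A Variable Number of Agents}\label{sec:many}

\subsection{From Robust Packing to RMMS}

A \emph{packing instance} $(H,a,q,K)$ consists of positive integers $q,K$ and a set $H$ of items with integer sizes $1\le a_g\le q$, where $a(H)\le Kq$. Let $\bins(S)$ be the least number of bins of capacity $q$ that hold $S$. A set $S$ is \emph{overfull} if $a(S)=q+1$. The \emph{excess} of the instance is
\[
\Gamma=\max\Bigl\{\,j+\bins\Bigl(H\setminus\bigcup_{i=1}^jS_i\Bigr)-K\ :\ j\ge0,\ S_1,\ldots,S_j\text{ disjoint and overfull}\Bigr\}.
\]
Note that $j<K$ always holds, since $j(q+1)\le Kq$.

Given a packing instance, put
\[
D=3(q+1),\qquad T=qD,\qquad n=K(T+1).
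\]
Let $M$ consist of:
\begin{itemize}[nosep]
\item the items $g\in H$, with values $v(g)=(3q-1)a_g$;
\item $nD+K-3a(H)$ \emph{fillers} of value $q$.
\end{itemize}
There are at least $K$ fillers, because $nD\ge3Kq\ge 3a(H)$. Every good is worth less than $T$. The unary length of the instance is polynomial in $q$ and $K$.

\begin{theorem}[Packing transfer]\label{thm:transfer}
The instance above has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\Gamma\le0$, then $\gamma_T(M)\ge n$.
\item $\gamma_T(M)\le n-\Gamma/D$.
\item If $\MMS(M,v,n)\ge T$, then $\bins(H)\le K$.
\end{enumerate}
In particular, $\RMMS(M,v,n)\ge T$ if and only if $\Gamma\le0$.
\end{theorem}

\begin{proof}
Give each $g\in H$ the \emph{weight} $w(g)=3a_g$. Give each filler weight $1$ and size $0$. Then $v(B)=qw(B)-a(B)$ for every bundle $B$. Hence $w(M)=nD+K$, $v(M)\ge nT$, and
\begin{equation}\label{eq:weight}
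v(B)\ge T\quad\Longleftrightarrow\quad w(B)\ge D+\lceil a(B)/q\rceil.
\end{equation}

\emph{Part (i).} Remove $k<n$ disjoint low bundles. Let $R$ be the remainder and $r=n-k$. By Theorem~\ref{thm:qin}, it suffices to find $r$ disjoint bundles in $R$ worth at least $T$ each.

Suppose first that $r<K$. Then $k>KT>rT$, so
\[
v(R)\ge nT-k(T-1)=rT+k>2rT.
\]
Fill bundles one at a time, closing each as soon as it reaches $T$. Each is worth less than $2T$, so we obtain at least $r$ of them.

Now let $r\ge K$. A bundle of size at least $q+2$ is worth at least $(3q-1)(q+2)=T+2q-2\ge T$. So every removed bundle has size at most $q+1$. Let $j$ of them have size exactly $q+1$. By~\eqref{eq:weight}, these have weight at most $D+1$, and the others have weight at most $D$. Therefore
\[
w(R)\ge rD+K-j.
\]
Since $\Gamma\le0$, the set $H\cap R$ fits into $K-j$ bins, some possibly empty. Each bin has weight at most $3q<D$. Add fillers to each bin until its weight is $D+1$, and form $r-(K-j)$ further bundles of $D$ fillers each. These bundles contain all of $H\cap R$ and have total weight $rD+K-j\le w(R)$, so $R$ has enough fillers. By~\eqref{eq:weight}, each is worth at least $T$.

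\emph{Parts (ii) and (iii).} We first show that
\begin{equation}\label{eq:charge}
v(B)\ge T\quad\Longrightarrow\quad\bins(B\cap H)\le w(B)-D.
\end{equation}
If $a(B)\le q$, this follows from~\eqref{eq:weight}. Otherwise, move items one at a time into separate bins until the remaining size is at most $q$. This gives $\bins(B\cap H)\le a(B)-q+1$. If $a(B)=q+1$, this bound is $2=\lceil a(B)/q\rceil$, and~\eqref{eq:weight} applies again. If $a(B)\ge q+2$, then
\[
a(B)-q+1\le3\bigl(a(B)-q-1\bigr)\le w(B)-D.
\]
This proves~\eqref{eq:charge}. Summing it over an $\MMS$ partition gives $\bins(H)\le w(M)-nD=K$, which is (iii).

For (ii), let $S_1,\ldots,S_j$ attain $\Gamma$, and add one filler to each. Each resulting bundle has weight $D+1$ and value $(3q-1)(q+1)+q=T-1$. Let $U$ be their union, $R=M\setminus U$, and $c=\cov_T(R)$. Since $v(R)\ge(n-j)T\ge T$, we have $c\ge1$, and $R$ can be partitioned into $c$ bundles worth at least $T$ each. Summing~\eqref{eq:charge} over them gives
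\[
\Gamma+K-j=\bins(H\cap R)\le w(R)-cD=(n-j-c)D+K-j.
\]
Thus $\gamma_T(M)\le j+c\le n-\Gamma/D$.
\end{proof}

\begin{theorem}[Hardness of finding an allocation]\label{thm:search}
When $n$ is part of the input, finding a partial or complete $\RMMS$ allocation is strongly $\NP$-hard, even for identical additive valuations.
\end{theorem}

\begin{proof}
Deciding whether $\bins(H)\le K$ in a packing instance is strongly $\NP$-hard~\cite{GareyJohnson1979}. Double all sizes and the capacity. By parity there are no overfull sets, so $\Gamma=\bins(H)-K$. Apply the construction and give all $n$ agents the valuation $v$.

If $\bins(H)\le K$, then $\RMMS\ge T$, so every $\RMMS$ allocation gives each agent at least $T$. Otherwise, by Theorem~\ref{thm:transfer}(iii), no allocation does so. Any $\RMMS$ allocation therefore reveals the answer.
\end{proof}

\subsection{Encoding Matching Systems with Small Numbers}\label{sec:encoding}

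We adapt the reduction of Garey and Johnson from three-dimensional matching to \textsc{4-Partition}~\cite{GareyJohnson1979}. One extra digit makes the selection of a triple of $E_\forall$ overfull.

Take a matching system with $K=|E_\forall|+|E_\exists|$ triples. Create one item for each triple. For each element that lies in $d$ triples, create one \emph{primary} item and $d-1$ \emph{spare} items. The sizes and the capacity $q$ are the numbers with the following digits in base $b=8N+1$.

\begin{center}
\small
\begin{tabular}{@{}lccccc@{}}
\toprule
&Count&Role&Index&Consistency&Mark\\
\midrule
$(x_i,y_{i'},z_{i''})\in E_\forall$&1&$0,0,0$&$N-i,\ N-i',\ N-i''$&0&1\\
$(x_i,y_{i'},z_{i''})\in E_\exists$&1&$0,0,0$&$N-i,\ N-i',\ N-i''$&0&0\\
Primary $x_i$&1&$1,0,0$&$i,0,0$&2&1\\
Spare $x_i$&1&$1,0,0$&$i,0,0$&0&0\\
Primary $y_i$&1&$0,1,0$&$0,i,0$&0&0\\
Spare $y_i$&1&$0,1,0$&$0,i,0$&1&0\\
Primary $z_i$&1&$0,0,1$&$0,0,i$&0&0\\
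Spare $z_i$&1&$0,0,1$&$0,0,i$&1&0\\
\midrule
Capacity $q$&4&$1,1,1$&$N,N,N$&2&1\\
\bottomrule
\end{tabular}
\end{center}

Let $H$ be the set of items. A \emph{block} consists of a triple item and one item for each of its three elements, where these three are all primary or all spare. We call the block primary or spare accordingly. Put $c(S)=\sum_{g\in S}\lfloor a_g/b\rfloor$ and $c^*=\lfloor q/b\rfloor$. These quantities ignore the mark.

\begin{lemma}[Block structure]\label{lem:blocks}
We have $c(H)=Kc^*$. The following statements hold in $H$, and also in any disjoint union of copies of $H$.
\begin{enumerate}[label=(\alph*),nosep]
\item A set $S$ with $a(S)\le q+1$ has at most four items and satisfies $c(S)\le c^*$, with equality exactly when $S$ is a block.
\item The overfull sets are exactly the primary blocks of triples of $E_\forall$. Every other block has size at most $q$.
\end{enumerate}
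\end{lemma}

\begin{proof}
Over all of $H$, the count digits sum to $4K$ and each role digit sums to $K$. Each index digit sums to $KN$, since an element has as many items as it has triples. The consistency digits sum to $2N+2(K-N)=2K$. Thus $c(H)=Kc^*$.

Five items have total size at least $5b^8>q+1$, and adding at most four items produces no carries. Hence $a(S)\le q+1$ implies $c(S)=\lfloor a(S)/b\rfloor\le c^*$, with equality exactly when the first eight digit sums agree with those of $q$. In that case the count and role digits force one triple item and one item of each role. The index digits force the three elements to be those of the triple. The consistency digit equals $2$ exactly when the three element items are all primary or all spare. This proves (a).

The marks of a block sum to $2$ if it is a primary block of a triple of $E_\forall$, and to at most $1$ otherwise. An overfull set has $c(S)=c^*$ and mark sum $2$. This proves (b).
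\end{proof}

The marks in $H$ sum to $|E_\forall|+N$. So $a(H)\le Kq$, and $(H,a,q,K)$ is a packing instance, whenever $|E_\exists|\ge N$. A system with $|E_\exists|<N$ is not extendable, as $F=\varnothing$ shows.

\begin{proposition}\label{prop:encoding}
If $|E_\exists|\ge N$, then $(H,a,q,K)$ has excess $\Gamma\le0$ if and only if the matching system is extendable.
\end{proposition}

\begin{proof}
Each element has one primary item. By Lemma~\ref{lem:blocks}(b), families of disjoint overfull sets therefore correspond to matchings $F\subseteq E_\forall$. Fix such an $F$, and let $H_F$ be what remains after its primary blocks are removed. Then $c(H_F)=(K-|F|)c^*$.

Suppose that $H_F$ fits into $K-|F|$ bins. By Lemma~\ref{lem:blocks}(a), every bin is a block. By (b), the primary blocks among them belong to triples of $E_\exists$. They cover each remaining primary item exactly once, so their triples complete $F$ to a perfect matching.

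Conversely, let $F\cup F'$ be a perfect matching with $F'\subseteq E_\exists$. Use primary blocks for $F'$ and spare blocks for all triples outside $F\cup F'$. An element in $d$ triples lies in exactly $d-1$ of the latter, which is its number of spare items. This packs $H_F$ into $K-|F|$ bins.
\end{proof}

\begin{theorem}[Strong $\Pi_2^p$-completeness]\label{thm:strong}
When $n$ is part of the input, the threshold problem is $\Pi_2^p$-complete, even for unary values.
\end{theorem}

\begin{proof}
We have $q<5(8N+1)^8$. So Proposition~\ref{prop:encoding} and Theorem~\ref{thm:transfer} reduce extendability to instances of polynomial unary length. Membership is Proposition~\ref{prop:upper}.
\end{proof}

\section{Inapproximability of Threshold Cuts}\label{sec:gap}

The threshold $T$ in Theorem~\ref{thm:transfer} does not depend on $K$. We can therefore enlarge the gap in the cut by copying items, provided that the obstruction to packing survives copying.

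\begin{theorem}[Cut gap]\label{thm:gap}
Fix $\delta\in(0,1)$. Given an additive instance $(M,v,n)$ and a threshold $T$ in unary, it is $\NP$-hard to distinguish
\[
\boxed{\gamma_T(M)\le n-n^{1-\delta}\qquad\text{from}\qquad\gamma_T(M)\ge n.}
\]
\end{theorem}

\begin{proof}
We reduce from \textsc{Vertex Cover}. Take a graph on $[N]$ with at least one edge, and a bound $1\le\kappa<N$. Define a matching system by
\begin{align*}
E_\forall&=\{(x_s,y_i,z_i):2\le s\le\kappa+1,\ i\in[N]\},\\
E_\exists&=\{(x_1,y_i,z_{i'}):\{i,i'\}\text{ is an edge}\}\cup\{(x_s,y_i,z_{i'}):2\le s\le N,\ i,i'\in[N]\}.
\end{align*}
Clearly $|E_\exists|\ge N$. Let $(H,a,q,K)$ be the encoding from Section~\ref{sec:encoding}, and put
\[
T=3q(q+1),\qquad \mu=\bigl(4KT(T+1)\bigr)^{\lceil1/\delta\rceil}.
\]
Form a packing instance from $\mu$ copies of $H$, with capacity $q$ and $\mu K$ bins, and let $\Gamma$ be its excess. Theorem~\ref{thm:transfer} turns it into an instance of polynomial unary length with $n=\mu K(T+1)$ agents.

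\emph{Suppose that there is no vertex cover of size at most $\kappa$.} A matching $F\subseteq E_\forall$ uses at most $\kappa$ vertices, so some edge $\{i,i'\}$ avoids them. Add $(x_1,y_i,z_{i'})$ to $F$, and match the other elements arbitrarily using the second part of $E_\exists$. Thus the system is extendable.

Now take $j$ disjoint overfull sets in the $\mu$ copies. By Lemma~\ref{lem:blocks}(b), each is a primary block of some triple $(x_s,y_i,z_i)\in E_\forall$. View it as an edge between $x_s$ and $y_i$. Since each primary item has $\mu$ copies, these edges form a bipartite multigraph of maximum degree at most $\mu$. By K\H{o}nig's edge-colouring theorem, they split into $\mu$ matchings. After permuting identical items, the blocks of each matching lie in their own copy of $H$. Applying Proposition~\ref{prop:encoding} to each copy packs the remaining items into $\mu K-j$ bins. Hence $\Gamma\le0$ and $\gamma_T(M)\ge n$.

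\emph{Suppose that $C$ is a vertex cover with $|C|\le\kappa$.} Choose a matching in $E_\forall$ that uses exactly the vertices of $C$, and remove its primary blocks from all $\mu$ copies. This removes $j=\mu|C|$ overfull sets. No block of the remaining items contains a primary item of $x_1$. There are $\mu$ such items, and a bin holds at most four items. So in any packing at least $\mu/4$ bins are not blocks. If the packing uses $B$ bins, Lemma~\ref{lem:blocks}(a) gives
\[
(\mu K-j)c^*\le Bc^*-\mu/4.
\]
Therefore $\Gamma\ge\mu/(4c^*)\ge\mu/(4q)$. By Theorem~\ref{thm:transfer}(ii),
\[
\gamma_T(M)\le n-\frac{\mu}{4T}=n-\frac{n}{4KT(T+1)}\le n-n^{1-\delta},
\]
where the last step uses $n^\delta\ge\mu^\delta\ge4KT(T+1)$.
\end{proof}

\section{Three Agents}\label{sec:three}

\subsection{From Robust Subset Sum to RMMS}

An instance of \textsc{Robust Subset Sum} consists of a set $G$ of items with positive integer sizes $a_g$, an integer target $s\ge1$, and an integer budget $\beta\ge0$. A \emph{solution} is a subset of total size $s$. A set $X\subseteq G$ is \emph{affordable} if $a(X)\le\beta$. The instance is \emph{robust} if $G\setminus X$ contains a solution for every affordable $X$.

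\begin{theorem}[Three-agent transfer]\label{thm:three}
From an instance of \textsc{Robust Subset Sum} one can compute in polynomial time an integer additive instance and a threshold $T$ such that $\MMS(M,v,3)=T$ and
\[
\RMMS(M,v,3)\ge T\quad\Longleftrightarrow\quad\text{the instance is robust}.
\]
The number of goods is polynomial in the input length, and all values are bounded by a polynomial in $|G|$ and $s$. The reduction also outputs a bundle of value $T-1$.
\end{theorem}

\begin{proof}
Discard the items larger than $s$, and then replace $\beta$ by $\min\{\beta,a(G)\}$. Neither step changes the answer, and now $\beta\le a(G)\le|G|s$. Let $\ell$ be the least positive integer with $2^\ell>\beta$, and put
\[
\sigma=2\ell+2,\qquad t=\sigma s,\qquad\beta'=\sigma\beta+2\ell.
\]
Let $H_0$ contain each $g\in G$ with value $\sigma a_g$. For each $i=0,\ldots,\ell-1$, let it also contain a pair of \emph{adjusters} with values $2$ and $2+\sigma2^i$. If $X\subseteq G$ is affordable, the binary digits of $\beta-a(X)$ select one adjuster from each pair, giving a set $A_X$ with
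\begin{equation}\label{eq:adjust}
v(X\cup A_X)=\beta'.
\end{equation}
Define
\[
h=\lfloor v(H_0)/t\rfloor+1,\qquad T=(h+1)t+\beta'+1.
\]
The adjusters have total value at most $\sigma(2^\ell+1)\le\sigma(2\beta+3)$, so $h\le3|G|+4$. Let $H$ be $H_0$ together with one \emph{ballast} good of value $T-v(H_0)$. Then $v(H)=T$, and the ballast is worth more than $t+1$ because $ht>v(H_0)$. Finally, let $M$ consist of:
\begin{itemize}[nosep]
\item the goods of $H$;
\item $h+1$ \emph{decoys} of value $t$;
\item a good $f_1$ of value $T-t$, and a good $f_2$ of value $T-ht=t+\beta'+1>t+1$.
\end{itemize}
The size bounds follow. The set $M$ splits into three bundles of value $T$: the set $H$, the good $f_1$ with one decoy, and the good $f_2$ with $h$ decoys. So $v(M)=3T$ and $\MMS=T$. For affordable $X$, let $B_X$ consist of $X\cup A_X$ and all decoys. By~\eqref{eq:adjust}, $v(B_X)=T-1$. The bundle that we output is $B_\varnothing$.

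\emph{Suppose that the instance is robust.} The case of no removed bundle was just handled, and removing two low bundles leaves value more than $T$. Let one low bundle $B$ be removed. Since $v(M\setminus B)>2T$, it suffices to find a bundle of value exactly $T$ in $M\setminus B$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $f_1\in B$, then $B$ contains neither a decoy nor $f_2$. Take $f_2$ and $h$ decoys.
\item If $f_1\notin B$ and some decoy is not in $B$, take $f_1$ and that decoy.
\item If $f_1\notin B$ and $B$ contains all decoys, then $v(B\cap H)\le\beta'<\sigma(\beta+1)$. So $B\cap G$ is affordable, and $G\setminus B$ contains a solution. Its value is $t$. Take it together with $f_1$.
\end{enumerate}
Hence $\RMMS\ge T$.

\emph{Suppose that $X$ is affordable and $G\setminus X$ contains no solution.} Remove the low bundle $B_X$, leaving value $2T+1$. If the remainder splits into two bundles worth at least $T$ each, the one containing $f_1$ is worth $T$ or $T+1$. Its other goods form a set $Z$ of value $t$ or $t+1$. This set contains neither $f_2$ nor the ballast, and no decoys remain. So it consists of items of $G\setminus X$ and some number $u\le\ell$ of adjusters.

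Then $v(Z)\equiv2u\pmod\sigma$ with $0\le2u<\sigma$, while $v(Z)$ is congruent to $0$ or $1$. Thus $u=0$ and $v(Z)=t$. This makes $Z$ a solution in $G\setminus X$, a contradiction. Hence $\RMMS<T$.
\end{proof}

\subsection{Hardness of Robust Subset Sum}

In the next two proofs, the items and the target $\tau$ are given as digit vectors. The base $b$ is one more than the largest entry of the sum of $\tau$ and all item vectors. No carries occur, so a subset is a solution exactly when its vectors sum to $\tau$.

\begin{proposition}[Unary sizes]\label{prop:unary}
Deciding robustness is $\coNP$-hard for unary input.
\end{proposition}

\begin{proof}
Take a graph on $[N]$ and a bound $\kappa\le N$. For each vertex $i$, create the item $(1,1,i,i^2)$. For each edge $\{i,j\}$, create $\kappa+1$ copies of the item
\[
(1,\ 0,\ 2N-i-j,\ 2N^2-i^2-j^2).
\]
Let $\tau=(3,2,2N,2N^2)$ and $\beta=(\kappa+1)b^3-1$. All numbers are polynomial in $N$. A set is affordable exactly when it has at most $\kappa$ items.

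By the first two digits, a solution has two vertex items and one edge item. The sum and the sum of squares determine an unordered pair. So the solutions are exactly the edge items together with their two endpoints. An affordable set leaves at least one copy of each edge item, and therefore meets every solution exactly when its vertices form a vertex cover. The instance is robust if and only if there is no vertex cover of size at most $\kappa$.
\end{proof}

Subset-sum interdiction is known to be complete for the second level of the polynomial hierarchy under other deletion costs~\cite{GruneWulf2025}. We need the cost of each item to equal its size, so we give a direct proof.

\begin{proposition}[Binary sizes]\label{prop:binary}
Deciding robustness is $\Pi_2^p$-hard for binary input.
\end{proposition}

\begin{proof}
Take a matching system and let $p=|E_\forall|$. From most to least significant, use a key digit, one digit per triple of $E_\exists$, a count digit, one digit per triple of $E_\forall$, and one digit per element. Let $\mathbf k$, $\mathbf c$, and $\mathbf u_e$ be the unit vectors of the key digit, the count digit, and the digit of triple $e$. Let $\chi_e$ be the incidence vector of the elements of $e$, and $\chi$ that of all elements. The target is
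\[
\tau=\mathbf k+(p+2)\mathbf c+\sum_{e\in E_\exists}\mathbf u_e+2\sum_{e\in E_\forall}\mathbf u_e+\chi.
\]
The items, all of which are nonnegative vectors, are:
\begin{itemize}[nosep]
\item $g_e^0=\mathbf u_e$ and $g_e^1=\mathbf u_e+\chi_e$ for $e\in E_\exists$;
\item $g_e^0=\mathbf c+\mathbf u_e$ and $g_e^1=\mathbf c+\mathbf u_e+\chi_e$ for $e\in E_\forall$;
\item a \emph{main key} $\mathbf k+2\mathbf c+\sum_{e\in E_\forall}\mathbf u_e$;
\item an \emph{escape key} $\tau-g_e^0-g_e^1$ for each $e\in E_\forall$.
\end{itemize}
Let $\beta=(p+1)\num{\mathbf c}-1$. Since $b>p+2$, a set is affordable exactly when it consists of at most $p$ items from the second line.

Every solution contains exactly one key. If it is the escape key of $e$, the digit of $e$ forces both $g_e^0$ and $g_e^1$ into the solution. The solutions with the main key are exactly those that contain one of $g_e^0,g_e^1$ for every triple $e$, such that the triples whose item $g_e^1$ is chosen form a perfect matching.

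Let $X$ be affordable. If $X$ avoids both items of some $e\in E_\forall$, these items and their escape key form a surviving solution. Otherwise $X$ consists of exactly one item for each $e\in E_\forall$. Such sets $X$ correspond bijectively to the subsets $F=\{e\in E_\forall:g_e^1\notin X\}$. A solution survives exactly when $F$ can be completed to a perfect matching from $E_\exists$. Robustness is therefore McLoughlin's problem from Section~\ref{sec:prelim}.
\end{proof}

\subsection{The Classification}

\begin{theorem}[Exact complexity]\label{thm:classification}
For integer additive valuations, the threshold problem is:
\begin{enumerate}[label=(\roman*),nosep]
\item for $n=2$, in $\Ptime$ for unary values and $\NP$-complete for binary values;
\item for every fixed $n\ge3$, $\coNP$-complete for unary values and $\Pi_2^p$-complete for binary values;
\item for $n$ in the input, $\Pi_2^p$-complete under both encodings.
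\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is the known case $\RMMS=\MMS$, which contains \textsc{Partition} and is solved by dynamic programming for unary values. Part (iii) is Theorem~\ref{thm:strong}. In (ii), membership is Proposition~\ref{prop:upper}, and hardness for $n=3$ follows from Theorem~\ref{thm:three} with Propositions~\ref{prop:unary} and~\ref{prop:binary}.

For $n>3$, add $n-3$ goods of value $T$. Such a good lies in no low bundle, and adding it to any set raises $\cov_T$ by exactly one. So $\gamma_T$ increases by exactly $n-3$, and the answer is preserved by Theorem~\ref{thm:qin}.
\end{proof}

\begin{corollary}[Checking an allocation]\label{cor:verify}
For three agents with integer additive valuations, deciding whether a given allocation is an $\RMMS$ allocation is $\NP$-complete for unary values and $\Sigma_2^p$-complete for binary values.
\end{corollary}

\begin{proof}
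An agent who receives value $x$ gets her $\RMMS$ exactly when the threshold problem has answer no at $x+1$. This gives membership. For hardness, give one agent the valuation of Theorem~\ref{thm:three} and the bundle of value $T-1$. Give the other goods to two agents who value everything at zero. This is an $\RMMS$ allocation exactly when the subset-sum instance is not robust.
\end{proof}

\begin{corollary}[Limits of approximation]\label{cor:noFPTAS}
Consider computing a number in $[(1-\eps)\RMMS,\RMMS]$ for an additive valuation and $n=3$. Unless $\Ptime=\NP$, this cannot be done in time $\poly(|I|,1/\eps)$. Under ETH, there is $\delta>0$ such that it cannot be done in time $2^{O((1/\eps)^\delta)}\poly(|I|)$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:unary} and Theorem~\ref{thm:three} map a graph with $N\ge2$ vertices to an instance with $|I|,T\le N^c$, for a constant $c$. For $\eps=1/(2T)$, the output exceeds $T-1$ exactly when $\RMMS\ge T$. The first algorithm would solve \textsc{Vertex Cover} in polynomial time. For $\delta=1/(2c)$, the second would solve it in time $2^{O(\sqrt N)}$, contradicting ETH~\cite{ImpagliazzoEtAl2001}.
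\end{proof}

\section{An Efficient Approximation Scheme}\label{sec:eptas}

We first show that the cut condition is fixed-parameter tractable in $T$. We then round an arbitrary instance to one with $T=O(\eps^{-2})$.

\subsection{Small Thresholds}

We use two known results. The \emph{integer cone} of a set of vectors is the set of their nonnegative integer combinations.

\begin{theorem}[Eisenbrand and Shmonin~\cite{EisenbrandShmonin2006}]\label{thm:ES}
Let $X\subseteq\Z^d$ have entries of absolute value at most $\Delta$. Every vector in the integer cone of $X$ lies in the integer cone of at most $2d\log_2(4d\Delta)$ vectors of $X$.
\end{theorem}

\begin{theorem}[Bach, Eisenbrand, Rothvoss, and Weismantel~\cite{BachEtAl2025}]\label{thm:BERW}
Let $W$ be an integer matrix with $d$ rows, rank $d$, and entries of absolute value at most $\Delta$. Let $Q\subseteq\mathbb R^d$ be a rational polytope given by linear constraints. One can decide whether every point of $Q\cap\Z^d$ lies in the integer cone of the columns of $W$ in time $(d\Delta)^{O(d^2)}$ times a polynomial in the input length.
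\end{theorem}

This is problem~(12) in Section~3 of the arXiv version of~\cite{BachEtAl2025}. That paper counts each integer feasibility test in dimension $d$ as one step. For polytopes, such a test takes time $d^{O(d)}$ times a polynomial~\cite{Kannan1987}, which the stated bound absorbs.

\begin{theorem}[Tractability in the threshold]\label{thm:fpt}
For integer additive valuations and arbitrary $n$, the threshold problem can be solved in time $2^{O(T^2\log^3(2T))}\poly(|I|)$.
\end{theorem}

\begin{proof}
Discard the goods of value zero and cap all values at $T$. This does not change the answer. Describe a bundle by its vector $x\in\Z_{\ge0}^T$, where $x_i$ counts its goods of value $i$, and let $m$ be the vector of $M$. Call $x$ \emph{low} if $\sum_iix_i<T$, and \emph{covering} if $T\le\sum_iix_i<2T$. There are $2^{O(T)}$ vectors of either kind, since they are partitions of integers below $2T$.

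Let $A$ be the matrix whose columns are the covering vectors. Every bundle worth at least $T$ contains a bundle with a covering vector. So, for $r\ge1$, a set with vector $x$ splits into $r$ bundles worth at least $T$ each exactly when some integer $z\ge0$ satisfies $Az\le x$ and $\mathbf 1^\top z=r$.

The effect of removing $k$ low bundles depends only on $(u,k)$, where $u$ is the vector of their union. This pair is in the integer cone of the vectors $(x,1)$ with $x$ low. By Theorem~\ref{thm:ES}, the same pair arises from a removal that uses only $O(T\log(2T))$ distinct low vectors. Enumerate all $2^{O(T^2\log(2T))}$ nonempty sets of low vectors of at most this size. For each set, let $C$ be the matrix with these vectors as columns, and define
\[
Q_C=\left\{\begin{pmatrix}m-Cy\\ n-\mathbf 1^\top y\\ y\end{pmatrix}:\ y\ge0,\ Cy\le m,\ \mathbf 1^\top y\le n-1\right\},
\qquad
W_C=\begin{pmatrix}A&\mathrm{Id}&0\\ \mathbf 1^\top&0&0\\0&0&\mathrm{Id}\end{pmatrix}.
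\]
Because $y$ appears among the coordinates, the integer points of the polytope $Q_C$ correspond exactly to the removals of fewer than $n$ bundles with vectors in $C$. Such a point lies in the integer cone of the columns of $W_C$ exactly when the remainder splits into $n-\mathbf 1^\top y$ bundles worth at least $T$ each.

Thus $T$ is residual self-feasible if and only if the test of Theorem~\ref{thm:BERW} succeeds for every $C$. Each $W_C$ has full row rank $d=O(T\log(2T))$ and entries at most $2T$. The running time follows.
\end{proof}

\subsection{Rounding}

Grouping small goods is standard in scheduling~\cite{AlonEtAl1998}. Here the grouping must preserve both the removal and the partition that answers it.

\begin{lemma}[Replacing small goods]\label{lem:small}
Let $M=L\cup S$ and $M'=L\cup S'$, where $L$ is disjoint from $S\cup S'$. Suppose that every good of $S\cup S'$ is worth at most $\lambda$, and that $|v(S)-v(S')|\le\lambda$. Then
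\[
|\RMMS(M,v,n)-\RMMS(M',v,n)|\le3\lambda.
\]
\end{lemma}

\begin{proof}
We begin with an observation. Let $J$ be a set of goods worth at most $\lambda$ each, and let $x_1,\ldots,x_r\ge0$ satisfy $|\sum_ix_i-v(J)|\le\eta$. Then $J$ has a partition with $|v(J_i)-x_i|\le\lambda+\eta$ for all $i$. To see this, change each $x_i$ by at most $\eta$, keeping it nonnegative, so that the sum is $v(J)$. Lay the goods end to end as intervals, and move each partial sum of the $x_i$ down to the nearest endpoint. Each partial sum moves down by at most $\lambda$, so each length changes by at most $\lambda$.

Let $(B_1,\ldots,B_k,R)$ attain the minimum in~\eqref{eq:minmax} for $M$. Keep the goods of $L$ in place, and distribute $S'$ using the observation with $\eta=\lambda$. This gives a partition $(B'_1,\ldots,B'_k,R')$ of $M'$ with
\[
v(B_i')\le v(B_i)+2\lambda,\qquad R'\cap L=R\cap L,\qquad|v(R'\cap S')-v(R\cap S)|\le2\lambda.
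\]
Now take any partition of $R'$ into $n-k$ bundles. Keep the goods of $L$ in place, and distribute $R\cap S$ using the observation with $\eta=2\lambda$. This gives a partition of $R$ in which each bundle has lost at most $3\lambda$. So $\MMS_{n-k}(R';v)\le\MMS_{n-k}(R;v)+3\lambda$. By~\eqref{eq:minmax}, $\RMMS(M',v,n)\le\RMMS(M,v,n)+3\lambda$. The other inequality is symmetric.
\end{proof}

\begin{theorem}[Approximation scheme for the value]\label{thm:eptas}
Given an integer additive instance with any number of agents and a rational $\eps\in(0,1/2]$, one can compute $s$ with
\[
(1-\eps)\RMMS(M,v,n)\le s\le\RMMS(M,v,n)
\]
in time $2^{O(\eps^{-4}\log^3(1/\eps))}\poly(|I|)$.
\end{theorem}

\begin{proof}
Let $\lambda=\lceil7/\eps\rceil$. We describe a test for an integer $\theta\ge1$. Multiply all values by $\lambda^2/\theta$, and let $\rho$ be the $\RMMS$ of the scaled instance. Replace the set $S$ of goods of scaled value at most $\lambda$ by $\lfloor v(S)/\lambda\rfloor$ goods of value $\lambda$, where $v(S)$ is their scaled total. This does not increase the number of goods. Then round all other values down to integers, so that each keeps at least a fraction $1-1/\lambda$ of its value. By Lemma~\ref{lem:small} and monotonicity, the new $\RMMS$ value $\rho'$ satisfies
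\[
(1-1/\lambda)(\rho-3\lambda)\le\rho'\le\rho+3\lambda.
\]
Using Theorem~\ref{thm:fpt}, accept $\theta$ if $\rho'\ge\lambda^2-4\lambda$, and reject it otherwise.

If $\RMMS\ge\theta$, then $\rho\ge\lambda^2$, so $\theta$ is accepted. If $\theta$ is accepted, then $\rho\ge\lambda^2-7\lambda$, so $\RMMS\ge(1-\eps)\theta$. Declare $0$ accepted and $v(M)+1$ rejected; both implications still hold.

Run a binary search that keeps an accepted lower end and a rejected upper end. After $O(\log(v(M)+2))$ tests, it finds an accepted $\theta$ such that $\theta+1$ is rejected. Since $\RMMS$ is an integer, $(1-\eps)\theta\le\RMMS\le\theta$. Output $s=(1-\eps)\theta$.
\end{proof}

\section{Related Work}\label{sec:prior}

$\RMMS$, its feasibility, and its weak $\NP$-hardness are due to Feige~\cite{Feige2025} and Akrami et al.~\cite{AkramiEtAl2026}. Qin~\cite{Qin2026} determined its worst-case ratio to $\MMS$, proved Theorem~\ref{thm:qin}, and posed the question that we answer. The closest computational work is that of Akrami, Ashuri, and Mehlhorn~\cite{AkramiAshuriMehlhorn2026}. Besides their algorithm for fixed $n$, they compute in polynomial time a residual self-feasible threshold of at least $\frac{2n}{3n-1}$ times the AnyPrice share. They also prove that it is weakly $\NP$-hard to output any number between the minimum EFX share and $\RMMS$.

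The $\MMS$ value has approximation schemes due to Woeginger~\cite{Woeginger1997} and Alon et al.~\cite{AlonEtAl1998}. Gupta and Seetharaman~\cite{GuptaSeetharaman2026} show that deciding the existence of an $\MMS$ allocation is $\Delta_2^p$-complete. That problem concerns conflicts between different valuations, whereas our hardness results need only one nonzero valuation. Our digit encodings follow the methods of Garey and Johnson~\cite{GareyJohnson1979}, and Proposition~\ref{prop:binary} is a variant of the interdiction results of Gr\"une and Wulf~\cite{GruneWulf2025}. The new steps in the lower bounds are the transfers in Theorems~\ref{thm:transfer} and~\ref{thm:three}.

\section{Conclusion}

For additive valuations, the quantifier over removals that makes $\RMMS$ feasible also makes it harder to evaluate than $\MMS$, under standard complexity assumptions.
\begin{enumerate}[leftmargin=2em]
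\item \textbf{Exact Values:} With unary values, the threshold problem is $\coNP$-complete for every fixed $n\ge3$ and $\Pi_2^p$-complete for variable $n$. With binary values, it is $\Pi_2^p$-complete from three agents on.
\item \textbf{Allocations and Cuts:} For variable $n$, finding an $\RMMS$ allocation is strongly $\NP$-hard. Distinguishing cut values that differ by $n^{1-\delta}$ is $\NP$-hard for every fixed $\delta\in(0,1)$.
\item \textbf{Approximate Values:} The value can be approximated within $1-\eps$ in time $2^{\poly(1/\eps)}\poly(|I|)$. Under ETH, this is optimal up to the power of $1/\eps$ in the exponent.
\end{enumerate}

Two questions remain. First, can an exact $\RMMS$ allocation be found in time $f(n)\poly(|I|)$ for unary values? Second, is there a polynomial-time algorithm that gives each of $n$ agents her $\RMMS$ computed for $n+1$ agents? Theorem~\ref{thm:gap} does not exclude this, because such an algorithm need not evaluate the share.

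\end{document}
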